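# Stratifying on Treatment Duration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much precision can be gained by stratifying a sample on treatment when treatment is decided in each of $T$ periods. We assume sequential unconfoundedness, finitely supported data, known population shares, and stabilized inverse probability weights below a bound $\kappa$. For the average effect of always versus never being treated, we find the exact minimax asymptotic risk over all treatment-based strata, adaptive allocations, and estimators. For given $\kappa$, it is at most linear in $T$. If the strata record only initial treatment and whether a unit ever switches, the risk can be exponential in $T$. We also find the minimax value of knowing the propensity score, and bounds for a limited number of strata that are sharp as the switching hazards go to zero.

## 1 Introduction

Researchers often know who took part in a program before they collect covariates and outcomes. They can then oversample the treatment groups that are rare. Many programs, such as schooling and training, last for several periods. The rare group is then likely to be those who complete the program.

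Hahn, Ham, Ridder and Sheng (2024) analyze samples stratified on a treatment that is decided once. Under unconfoundedness, they estimate the average treatment effect (ATE) by reweighting the treated and the controls with their population shares. They derive the asymptotic variance, and find that conditioning on an estimated propensity score leaves it unchanged. We ask how far the precision of this approach can be improved by other strata, allocations, or estimators, with one period or with many.

Our criterion is the worst-case asymptotic mean squared error, relative to the variance of a matched-pair experiment. The worst case is over finitely supported, sequentially unconfounded populations with known treatment shares and stabilized weights below $\kappa$.

With one period, the reweighted estimator with half of the sample treated has worst-case risk $2\kappa$. No procedure that samples on treatment does better by this criterion, even if it is given the propensity score. With $T$ periods, let $p$ be the fraction of a treatment arm that never switches, and suppose for this summary that it is the same in both arms.

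- The minimax risk is $\kappa\sum h/(2-h)$, where the sum is over the exit hazards of the first treatment spell in the two arms. This is at most $\kappa\min\{2T,\ 2+\log(1/p)\}$. Stratifying on initial treatment alone gives $2\kappa/p$.
- Knowing the propensity scores lowers the minimax risk to $2\kappa$, a gain by a factor that can approach $T$. Under random sampling there is no such gain.
- As the switching hazards go to zero, separating those who switch from those who do not leaves a risk of at least $\kappa/(2p)$. The best two strata per arm give $2\kappa/\sqrt p$, and we find the corresponding limit for any number of strata.

We contribute lower bounds that hold for all estimators and sequential allocations, together with designs that attain them. The designs depend only on the population shares.¹ For Markov covariates, we also show that the gap between polynomial and exponential dependence on $T$ is present in finite samples.

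¹ The closest result is that of Song and Yu (2022). For one period and given strata, they derive the efficiency bound and the allocation that minimizes it at a given population, in the tradition of Neyman (1934). Kim, Kennedy and Naimi (2021) address the exponential variance of sustained treatment effects by changing the estimand. Basse, Ding and Toulis (2023) and Zhang and van der Laan (2026) optimize the assignment of treatment over time, which we take as given. That stratification can turn an exponential cost into a polynomial one is known in rare-event simulation (Dinner et al., 2020). That adaptive allocation cannot beat the best fixed allocation to first order is also known (Armstrong, 2022). We are not aware of earlier minimax results for sampling on treatment histories.

## 2 Sustained Treatment

We observe $(X_1,D_1,\ldots,X_T,D_T,Y)$, where $D_t$ is binary. Write $X_{T+1}\equiv Y$ and $H_t\equiv(X_1,\ldots,X_t)$. We call $(D_1,\ldots,D_T)$ the *path* and $D\equiv D_1$ the *arm*. The *duration* is $R\equiv\max\{t:D_1=\cdots=D_t\}$. Units with $R=T$ are *stayers*, and the others are *switchers*.

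The population distribution of the path is known and fixed. For $d=0,1$, let $A_{dt}\equiv\{D=d,R\ge t\}$ and
$$
S_{dt}\equiv\Pr(A_{dt}),\qquad \pi_{dr}\equiv S_{dr}-S_{d,r+1},\qquad h_{dr}\equiv\frac{\pi_{dr}}{S_{dr}},\qquad p_d\equiv\frac{S_{dT}}{S_{d1}}.
$$
We assume $S_{dT}>0$. Because $S_{d,T+1}=0$, the last hazard is $h_{dT}=1$.

The propensity scores are $e_{dt}(H_t)\equiv\Pr(D_t=d\mid H_t,D_1=\cdots=D_{t-1}=d)$. Let $G_{dt}\equiv\prod_{j\le t}e_{dj}(H_j)$.

Let $Q_d$ be the distribution of $H_{T+1}$ that draws $X_1$ from the population and each $X_{t+1}$ from its distribution given $(H_t,A_{dt})$. We require the scores to be positive at the histories so generated. Denote the expectation under $Q_d$ by $E_d$. By construction, for any function $f$,
$$
E[1_{A_{dt}}f(H_{t+1})]=E_d[G_{dt}f(H_{t+1})].\tag{1}
$$
The parameter is $\beta\equiv E_1[Y]-E_0[Y]$. Under sequential unconfoundedness, it is the ATE of always versus never being treated (Robins, 1986).

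Define $\mu_{dt}\equiv E_d[Y\mid H_t]$, $\Delta_{dt}\equiv\mu_{d,t+1}-\mu_{dt}$, and $\Delta_0\equiv\mu_{11}-\mu_{01}-\beta$. We measure risk in units of
$$
\sigma^2\equiv E[\Delta_0^2]+\sum_{d}E_d[(Y-\mu_{d1})^2]=E[\Delta_0^2]+\sum_d\sum_{t=1}^TE_d[\Delta_{dt}^2].
$$
This is the variance of the outcome difference in a pair matched on $X_1$, with one member always treated and the other never treated.

Fix $\kappa>1$. The model $\mathcal P$ consists of the finitely supported distributions $P$ with the given path distribution whose stabilized weights (Robins, Hernán and Brumback, 2000) satisfy
$$
W_{dt}\equiv S_{dt}/G_{dt}<\kappa\qquad Q_d\text{-almost surely, for all }d,t.\tag{2}
$$
Condition (2) limits selection on covariates, but not the rarity of stayers. Under persistent selection, $\kappa$ may itself have to grow quickly with $T$. Our lower bounds show that stratifying on treatment cannot remove this factor.

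A *stratification* $\mathcal S$ is a partition of the paths into strata $k$ with shares $\pi_k>0$. A *procedure* draws $n$ units one at a time and reports an estimate $\hat\beta_n$. The stratum of each draw may depend on earlier observations and on independent randomization. The unit is then a fresh draw from $P(\cdot\mid k)$. The local asymptotic risk is
$$
\operatorname{Risk}(P)\equiv\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P'}\ nE_{P'}[(\hat\beta_n-\beta(P'))^2],
$$
where $P'\in\mathcal P$ has the same support as $P$ and is within total variation distance $\delta$ of it. The minimax risk is
$$
V(\mathcal S)\equiv\inf_{\text{procedures}}\ \sup_{P\in\mathcal P:\ \sigma^2(P)>0}\frac{\operatorname{Risk}(P)}{\sigma^2(P)}.
$$

### 2.1 The Optimal Design

Suppose that a fixed fraction $a_k>0$ of the sample, up to rounding, is drawn from stratum $k$. Let $\hat P_k$ be the empirical distribution in that stratum. The *reweighted estimator* is $\beta(\sum_k\pi_k\hat P_k)$, set to zero if a required cell is empty. For $T=1$ and two strata, it is the estimator of Hahn et al. (2024) with cell means and the realized sample fraction treated.

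**Proposition 1.** *Every stratification satisfies*
$$
V(\mathcal S)\ge\kappa\Lambda,\qquad \Lambda\equiv\sum_{d=0}^1\sum_{r=1}^T\frac{h_{dr}}{2-h_{dr}}.
$$
*Equality holds for stratification on $(D,R)$. It is attained by the reweighted estimator with sample fractions*
$$
a_{dr}=\frac1\Lambda\cdot\frac{h_{dr}}{2-h_{dr}}.\tag{3}
$$
*Moreover, $\Lambda\le\sum_d\min\{T,\ 1+\tfrac12\log(1/p_d)\}$.*

The design (3) does not depend on $\kappa$. For $T=1$, it treats the two arms equally and has risk $2\kappa$. If all switching hazards equal $1/2$, its risk is $2\kappa(T+2)/3$.

### 2.2 Known Propensity Scores

Let $V^\circ(\mathcal S)$ be the minimax risk when the procedure is given the functions $e_{dt}$, and the distributions $P'$ in the definition of risk must share them.

**Proposition 2.** *Every stratification satisfies $V^\circ(\mathcal S)\ge2\kappa$. Equality holds if each of the two groups of stayers is a stratum. Under random sampling, that is, with a single stratum,*
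$$
V=V^\circ=\kappa/\min_dS_{dT}.
$$

The last statement agrees with Hahn (1998), who showed for one period that knowing the score does not lower the ATE bound in random samples. Under optimal stratification, knowing the scores divides the minimax risk by $\Lambda/2$. This factor is 1 for $T=1$, and it approaches $T$ as the hazards approach 1.

The explanation is that with known scores it is enough to sample stayers. With unknown scores, we must also learn how the stayers were selected. That requires observations on those who left at each stage.

**Remark 1.** Hahn et al. (2024) show that the effect on the treated does not require population shares. This is special to one period. Let $T=2$, let $X_1$ be constant, and let $Y=D_1X_2$. Let $X_2$ be binary, with mean $3/4$ on the path $(1,1)$ and $1/4$ on the other paths. The distributions given the path do not involve $p_1$. Yet the effect on those with $D=1$ equals $\beta=1/4+p_1/2$.

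## 3 Coarse Strata

Let $\bar h\equiv\max_{d,\,r<T}h_{dr}$ be the largest switching hazard, with $\bar h=0$ if $T=1$. Define
$$
\gamma\equiv\frac{4(1-\bar h)}{(2-\bar h)^2}.
$$
Note that $\gamma\ge8/9$ if $\bar h\le1/2$, and that $\gamma\to1$ as $\bar h\to0$.

### 3.1 Stayers and Switchers

The direct analogue of stratifying on treatment status is to separate those who followed a regime from those who did not.

**Proposition 3.** *Stratification on $D$ alone has $V=\kappa\sum_d1/p_d$. If the switchers of each arm lie in a single stratum of $\mathcal S$, then*
$$
V(\mathcal S)\ge\gamma\kappa\sum_d\frac1{4p_d}.
$$
*For stratification on $(D,1\{R=T\})$, we also have*
$$
V(\mathcal S)\le\kappa\sum_d\frac{1+2\sqrt{p_d}-p_d}{2p_d(2-\sqrt{p_d})}.
$$

If $\bar h\le1/2$, oversampling the stayers therefore improves on stratification by arm by a factor of at most $4.5$, however rare they are. The ratio of the two bounds tends to 1 as $\bar h,p_0,p_1\to0$.

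### 3.2 A Given Number of Strata

For $K\ge2$ and $0<p\le1$, let $z\ge0$ solve $e^{(K-2)z}\cosh^2z=1/p$, and define
$$
v_K(p)\equiv\cosh z+\frac{K-2}{2}\sinh z.
$$

**Proposition 4.** *Let $K\ge2$. If each arm meets at most $K$ strata of $\mathcal S$, then*
$$
V(\mathcal S)\ge\gamma\kappa\sum_dv_K(p_d).
$$
*There is a stratification that divides each arm into at most $K$ intervals of duration and has*
$$
V(\mathcal S)\le\frac{\kappa}{1-\bar h}\sum_dv_K(p_d).
$$

We have $v_2(p)=p^{-1/2}$. For fixed $K$, $v_K(p)\sim(K/4)(4/p)^{1/K}$ as $p\to0$. For fixed $p$, $v_K(p)\to1+\frac12\log(1/p)$ as $K\to\infty$.

The table illustrates the results for equally large arms with $p_0=p_1=0.01$, in the limit $\bar h\to0$.

| Design | Minimax risk divided by $\kappa$ |
|---|---|
| Random sampling, or stratification by arm | 200 |
| Stayers and switchers in each arm | between 50 and 63 |
| Best two strata per arm | 20 |
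| Best three strata per arm | 11.0 |
| Stratification on duration | 6.6 |
| Stayers only, with known propensity scores | 2 |

### 3.3 Finite Samples

Propositions 1–4 hold $T$ fixed as $n$ grows. They leave open whether the gain from fine strata requires an exponentially large sample. The next result shows that it does not if the covariates are Markov.

Let $\mathcal M_m\subset\mathcal P$ consist of the distributions for which $X_1,\ldots,X_{T+1}$ take values in given sets of size $m$, $Y\in[0,1]$, and $(X_t)$ is a Markov chain under each $Q_d$. The transitions may vary with $t$, and the scores may depend on the entire history. For $m=2$ we take the sets to be $\{0,1\}$.

**Proposition 5.** *(a) Draw the strata $(D,R)$ independently with probabilities (3). There is an estimator such that, for all $n$ and all $P\in\mathcal M_m$,*
$$
E|\hat\beta_n-\beta|\le4\kappa m(T+1)\sqrt{T/n}.
$$
*(b) Suppose that $\kappa>2$ and $h_{1r}\ge1/2$ for all $r$. For any stratification with $K$ strata, any procedure, and any $n\le2^{T/K}/K$, there is a $P\in\mathcal M_2$ with $E|\hat\beta_n-\beta|\ge1/(16K)$.*

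## 4 Conclusion

In the model with known shares and bounded stabilized weights, reweighting two equal samples is minimax when treatment is decided once. For a sustained treatment, reweighting remains minimax if the strata are durations and the allocation follows the hazards. Pooling the switchers can cost a factor exponential in the horizon. Not knowing the propensity scores costs exactly $\Lambda/2$. These are worst-case statements, and other allocations may do better in a particular population.

## Appendix

### A.1 Useful Lemmas

The usual influence function of $\beta$ (e.g., Bang and Robins, 2005) is
$$
\varphi\equiv\Delta_0+(2D-1)\sum_{t=1}^R\frac{\Delta_{Dt}}{G_{Dt}}.
$$
A *weight function* for $\mathcal S$ is a positive function $\rho$ of the path that takes a constant value $\rho_k$ on each stratum $k$.

**Lemma 1.** *The reweighted estimator has $\operatorname{Risk}(P)=\sum_k\pi_k^2\operatorname{Var}(\varphi\mid k)/a_k$.*

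**Lemma 2.** *Let $\rho=\rho_{DR}$ be a weight function with $\rho_{d1}\ge\cdots\ge\rho_{dT}>0$. Suppose that for all $d,t$,*
$$
\ell_{dt}(y)\equiv\sum_{r\ge t}\pi_{dr}\rho_{dr}+\rho_{dt}(y-S_{dt})\le y^2\qquad\text{for all }y\ge S_{dt}.\tag{4}
$$
*Then the reweighted estimator with $a_k=\pi_k/(\rho_kE[1/\rho])$ has $\operatorname{Risk}(P)\le\kappa E[1/\rho]\,\sigma^2$ for all $P\in\mathcal P$.*

**Lemma 3.** *We have $V(\mathcal S)\ge\kappa\inf E[1/\rho]$, where the infimum is over weight functions for $\mathcal S$ such that*
$$
E[\rho1_{A_{dt}}]\le S_{dt}^2\qquad\text{for all }d,t.\tag{5}
$$
*The same holds for $V^\circ(\mathcal S)$ if (5) is imposed only for $t=T$.*

**Lemma 4.** *Let $K\ge2$ and $0<p\le1$. Let $F$ be convex and piecewise linear on $[0,1]$, with at most $K$ slopes, all positive. If $F(0)=0$ and $F(s)\le s^2$ on $[p,1]$, then*
$$
\int_0^1\frac{ds}{F'(s)}\ge v_K(p).
$$
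*Equality holds for $L(s)=\max\{ps,\ 2x_2s-x_2^2,\ldots,2x_Ks-x_K^2\}$ with suitable $p\le x_2\le\cdots\le x_K\le1$.*

### A.2 Proofs of the Lemmas

**Proof of Lemma 1.** Consider the distributions $(1+u\psi)P$ with $E[\psi]=0$. At $u=0$, the conditional distribution of $X_{t+1}$ given $(H_t,A_{dt})$ has score
$$
\psi_t=E[\psi\mid H_{t+1},A_{dt}]-E[\psi\mid H_t,A_{dt}].
$$
By (1), its contribution to the derivative of $E_d[Y]$ is
$$
E_d[Y\psi_t]=E_d[\Delta_{dt}\psi_t]=E[1_{A_{dt}}\Delta_{dt}\psi/G_{dt}].
$$
The distribution of $X_1$ contributes $E[\Delta_0\psi]$ to the derivative of $\beta$. Therefore
$$
\frac{d}{du}\beta((1+u\psi)P)\Big|_{u=0}=E[\varphi\psi].\tag{6}
$$

As a function of the probabilities on the support of $P$, $\beta$ is smooth near $P$ and bounded everywhere. Let $\hat P=\sum_k\pi_k\hat P_k$. Uniformly over $P'$ near $P$,
$$
\hat\beta_n-\beta(P')=\int\varphi_{P'}\,d(\hat P-P')+O(\|\hat P-P'\|^2),\qquad E_{P'}\|\hat P-P'\|^4=O(n^{-2}).
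$$
The result follows from independence across strata and continuity of $\varphi_{P'}$ in $P'$. ∎

**Proof of Lemma 2.** Fix $d$ and suppress it in the subscripts of $A,G,\Delta,S,\rho$ and $\ell$. Let
$$
\varphi_r\equiv\Delta_0+(2d-1)\sum_{t=1}^r\Delta_t/G_t.
$$
Put $b_r\equiv E_d[G_{r+1}\varphi_r^2]$ for $0\le r<T$, and $b_T\equiv0$. Both $G_r$ and $\varphi_{r-1}$ are functions of $H_r$, and $E_d[\Delta_r\mid H_r]=0$. Hence (1) gives
$$
E[\varphi_r^21_{A_r}]=b_{r-1}+E_d[\Delta_r^2/G_r],\qquad E[\varphi_r^21_{A_{r+1}}]=b_r.
$$
We subtract, multiply by $\rho_r$, and sum over $r$:
$$
E[\rho\varphi^21\{D=d\}]=\rho_1b_0+\sum_{t=1}^T\rho_tE_d\Big[\frac{\Delta_t^2}{G_t}\Big]-\sum_{r=1}^{T-1}(\rho_r-\rho_{r+1})b_r.\tag{7}
$$
By (2) and the orthogonality of martingale increments,
$$
b_r\ge\frac{S_{r+1}}{\kappa}\Big(E[\Delta_0^2]+\sum_{t=1}^rE_d\Big[\frac{\Delta_t^2}{G_t^2}\Big]\Big).
$$
Summation by parts shows that $\ell_t(y)=\rho_ty-\sum_{r=t}^{T-1}(\rho_r-\rho_{r+1})S_{r+1}$. Because $\rho_r\ge\rho_{r+1}$, the right side of (7) is therefore at most
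$$
E\Big[\Delta_0^2\,\frac{\ell_1(\kappa G_1)}{\kappa}\Big]+\sum_{t=1}^TE_d\Big[\Delta_t^2\,\frac{\ell_t(\kappa G_t)}{\kappa G_t^2}\Big].
$$
Since $\kappa G_t\ge S_t$, (4) bounds this by $\kappa E[G_1^2\Delta_0^2]+\kappa\sum_{t=1}^TE_d[\Delta_t^2]$.

Now add the two arms and use $G_{01}^2+G_{11}^2\le1$. We obtain $E[\rho\varphi^2]\le\kappa\sigma^2$. By Lemma 1, the risk is at most $E[1/\rho]\,E[\rho\varphi^2]$. ∎

**Proof of Lemma 3.** *Step 1: a family of populations.* Fix $\kappa'\in(1,\kappa)$, a small $\eta>0$, and numbers $w_{dt}\ge0$ that sum to 1. Let $X_1\in\{0,1,2\}$, with
$$
\Pr(X_1=d)=\eta,\qquad\Pr(D=d\mid X_1=d)=S_{d1}/\kappa',\qquad d=0,1.
$$
Choose $\Pr(D=1\mid X_1=2)$ so that $\Pr(D=1)=S_{11}$. Given $D$, draw the rest of the path from its prescribed distribution, independently of $X_1$.

Let $\xi_1,\ldots,\xi_T$ be independent symmetric signs, independent of $X_1$ and the path. Set $X_{t+1}=\xi_t$ for $t<T$ and
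$$
Y=1\{X_1=D\}\sum_{t=1}^T\sqrt{w_{Dt}/\eta}\ \xi_t.
$$
Here $W_{dt}=S_{d1}/\Pr(D=d\mid X_1)$. This equals $\kappa'$ if $X_1=d$ and is at most 1 if $X_1=1-d$. If $X_1=2$, it tends to 1 as $\eta\to0$. So for small $\eta$ the resulting $P$ is in $\mathcal P$.

We have $\Delta_0=0$, $\Delta_{dt}=1\{X_1=d\}\sqrt{w_{dt}/\eta}\,\xi_t$, and $\sigma^2=1$. Because $\Pr(X_1=D\mid\text{path})=\eta/\kappa'$,
$$
E[\varphi\mid\text{path}]=0,\qquad E[\varphi^2\mid\text{path}]=\kappa'\sum_{d,t}\frac{w_{dt}1_{A_{dt}}}{S_{dt}^2}.\tag{8}
$$

*Step 2: a bound for every procedure.* Let $\tau_k^2\equiv E[\varphi^2\mid k]$. On stratum $k$, set $\psi=\varphi/\tau_k$, or $\psi=0$ if $\tau_k=0$. By (8), $P_u\equiv(1+u\psi)P$ has the prescribed path distribution. For $|u|\le\delta$ with $\delta$ small, it has the same support as $P$ and satisfies (2).

A draw from any stratum has Fisher information
$$
E[\psi^2/(1+u\psi)\mid k]\le J_\delta\equiv(1-\delta\|\psi\|_\infty)^{-1}.
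$$
The rule for choosing strata does not depend on $u$, and the scores of successive draws are martingale differences. The information in the sample is thus at most $nJ_\delta$.

Let $\nu$ be a smooth density on $[-\delta,\delta]$ that vanishes at the endpoints and has finite Fisher information $I_\nu$. The van Trees inequality (Gill and Levit, 1995) gives
$$
\int E_u[(\hat\beta_n-\beta(P_u))^2]\,\nu(u)\,du\ge\frac{\big(\int\frac{d}{du}\beta(P_u)\,\nu(u)\,du\big)^2}{nJ_\delta+I_\nu}.
$$
By (6), the derivative at zero is $\sum_k\pi_k\tau_k$. Multiply by $n$, let $n\to\infty$, and then let $\delta\to0$. We obtain
$$
\operatorname{Risk}(P)\ge\Big(\sum_k\pi_k\tau_k\Big)^2=\inf_a\sum_k\frac{\pi_k^2\tau_k^2}{a_k}=\kappa'\inf_a\Phi(a,w).
$$
Here $a$ ranges over positive probability vectors, $\rho^a\equiv\pi_k/a_k$ on stratum $k$, and by (8),
$$
\Phi(a,w)\equiv\sum_{d,t}w_{dt}\,E[\rho^a1_{A_{dt}}]/S_{dt}^2.
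$$

*Step 3: the worst population.* The function $\Phi$ is continuous, convex in $a$, and linear in $w$. Both domains are convex, and that of $w$ is compact. The minimax theorem (Sion, 1958) therefore gives
$$
\sup_w\inf_a\Phi(a,w)=\inf_aM(a),\qquad M(a)\equiv\max_{d,t}E[\rho^a1_{A_{dt}}]/S_{dt}^2.
$$
The weight function $\rho=\rho^a/M(a)$ satisfies (5) and has $E[1/\rho]=M(a)$. Letting $\kappa'\uparrow\kappa$ proves the first claim.

For the second claim, restrict $w$ to vanish for $t<T$. Then $\psi$ has mean zero given $H_T$ and the path. So $P_u$ has the same propensity scores as $P$, and the same argument applies. ∎

**Proof of Lemma 4.** Write the successive pieces of $F$ as $\lambda_js-c_j$, with $\lambda_1\le\cdots\le\lambda_K$ and $c_1=0$. If there are fewer than $K$ pieces, repeat the last one. Distinct consecutive pieces meet at $(c_{j+1}-c_j)/(\lambda_{j+1}-\lambda_j)$, so
$$
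\int_0^1\frac{ds}{F'(s)}=\sum_{j=1}^{K-1}\frac{c_{j+1}-c_j}{\lambda_j\lambda_{j+1}}+\frac1{\lambda_K}.\tag{9}
$$
Each line lies below $F$. Hence $\lambda_1\le p$ and $c_j\ge c(\lambda_j)$, where
$$
c(\lambda)\equiv\max\Big\{0,\max_{p\le s\le1}(\lambda s-s^2)\Big\}=
\begin{cases}
0,&\lambda\le p,\\
p(\lambda-p),&p\le\lambda\le2p,\\
\lambda^2/4,&2p\le\lambda\le2,\\
\lambda-1,&\lambda\ge2.
\end{cases}
$$
The right side of (9) is nondecreasing in each $c_j$ with $j\ge2$, so we may replace $c_j$ by $c(\lambda_j)$. None of the following three changes increases the resulting expression.

First, raise all slopes below $p$ to $p$. The numerators are nonnegative and do not change.

Second, let $i$ be the last index with $\lambda_i<2p$. If $i\ge2$, raise $\lambda_2,\ldots,\lambda_i$ to $2p$. When $i=K$, the expression is $1+(1-p)/\lambda_K$. When $i<K$, the terms with $j\le i$ sum to
$$
1-\frac p{\lambda_{i+1}}+\frac{c(\lambda_{i+1})-p(\lambda_{i+1}-p)}{\lambda_i\lambda_{i+1}}.
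$$
Both are nonincreasing in $\lambda_i$, because $p\le1$ and $c(\lambda)\ge p(\lambda-p)$.

Third, if $i$ is the first index with $\lambda_i>2$, lower $\lambda_i,\ldots,\lambda_K$ to 2. The terms with $j\ge i-1$, together with $1/\lambda_K$, sum to
$$
\frac1{\lambda_{i-1}}-\frac{c(\lambda_{i-1})-(\lambda_{i-1}-1)}{\lambda_{i-1}\lambda_i}.
$$
This is nondecreasing in $\lambda_i$, because $c(\lambda)\ge\lambda-1$.

We may thus take $\lambda_1=p$ and $\lambda_j=2x_j$, with $p\le x_2\le\cdots\le x_K\le1$. Set $x_1=p$, $x_{K+1}=1$, and $u_j=\log(x_{j+1}/x_j)$. Then (9) becomes
$$
\frac12\Big(e^{u_1}+e^{u_K}+\sum_{j=2}^{K-1}\sinh u_j\Big),\qquad u_j\ge0,\quad\sum_{j=1}^Ku_j=\log(1/p).
$$
This function is convex on its domain. Its partial derivatives are all equal at the feasible point with $u_1=u_K=\log\cosh z$ and $u_j=z$ otherwise. So its minimum is $v_K(p)$.

For the minimizing $x_j$ and $p<1$, consecutive lines in $L$ meet at $x_2^2/(2x_2-p)\le x_2$ and at $(x_j+x_{j+1})/2$ for $2\le j<K$. These points are ordered and lie in $[0,1]$, so (9) applies to $L$ and equals $v_K(p)$. For $p=1$, $L(s)=s$ on $[0,1]$ and $v_K(1)=1$. ∎

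### A.3 Proofs of the Propositions

**Proof of Proposition 1.** Let $\rho^*_{dr}\equiv S_{dr}+S_{d,r+1}$, which is nonincreasing in $r$. Then $E[1/\rho^*]=\Lambda$ and
$$
\sum_{r\ge t}\pi_{dr}\rho^*_{dr}=\sum_{r\ge t}(S_{dr}^2-S_{d,r+1}^2)=S_{dt}^2.\tag{10}
$$
Because $\rho^*_{dt}\le2S_{dt}$, condition (4) holds. Lemma 2 gives the upper bound $\kappa\Lambda$ with the fractions (3).

For the lower bound, monotonicity allows us to write $(\rho^*)^{-2}=\sum_{d,t}\alpha_{dt}1_{A_{dt}}$ with $\alpha_{dt}\ge0$. If $\rho$ satisfies (5), then by (10),
$$
E[\rho/(\rho^*)^2]\le\sum_{d,t}\alpha_{dt}S_{dt}^2=E[1/\rho^*]=\Lambda.
$$
The inequality $1/\rho\ge2/\rho^*-\rho/(\rho^*)^2$ now gives $E[1/\rho]\ge\Lambda$, and Lemma 3 applies.

Finally, each term of $\Lambda$ is at most 1. For $r<T$,
$$
\frac{h_{dr}}{2-h_{dr}}=\tanh\Big(\frac12\log\frac{S_{dr}}{S_{d,r+1}}\Big)\le\frac12\log\frac{S_{dr}}{S_{d,r+1}},
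$$
and these bounds sum to $\frac12\log(1/p_d)$ in arm $d$. ∎

**Proof of Proposition 2.** If (5) holds for $t=T$, the Cauchy–Schwarz inequality gives $E[1_{A_{dT}}/\rho]\ge1$ for each $d$. So $V^\circ\ge2\kappa$ by Lemma 3.

For the upper bound, draw half of the sample from each group of stayers. By (1), $Q_d$ has density $W_{dT}$ relative to the distribution of the stayers in arm $d$. Let $\hat Q_d$ be their empirical distribution, weighted by the known $W_{dT}$ and normalized. Use the estimator
$$
\sum_x\frac{\hat Q_1(X_1=x)+\hat Q_0(X_1=x)}2\Big(E_{\hat Q_1}[Y\mid X_1=x]-E_{\hat Q_0}[Y\mid X_1=x]\Big),
$$
set to zero if it is undefined. It is a bounded function of the cell frequencies, smooth near their population values, where it equals $\beta$. Its influence function in arm $d$ is $W_{dT}\chi_d$, with
$$
\chi_d\equiv(2d-1)(Y-\mu_{d1})+\Delta_0/2.
$$
By the expansion used for Lemma 1, its risk is
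$$
2\sum_dE_d[W_{dT}\chi_d^2]\le2\kappa\Big(\sum_dE_d[(Y-\mu_{d1})^2]+\tfrac12E[\Delta_0^2]\Big)\le2\kappa\sigma^2.
$$

With a single stratum, $\rho$ is constant, and (5) for $t=T$ requires $\rho\le\min_dS_{dT}$. The value $\rho=\min_dS_{dT}$ satisfies (4). Lemmas 2 and 3 give the last claim. ∎

The next two proofs treat each arm separately. Write $p=p_d$, $s_t=S_{dt}/S_{d1}$, and $\lambda=\rho/S_{d1}$. The arm contributes $E[1/\lambda\mid D=d]$ to $E[1/\rho]$. Condition (4) keeps its form under this rescaling, and (5) becomes
$$
E[\lambda1\{R\ge t\}\mid D=d]\le s_t^2.\tag{11}
$$
If $F$ is convex and $F(s_t)\le s_t^2$ for $t=1,\ldots,T$, then
$$
\gamma F(s)\le s^2\qquad\text{on }[p,1].\tag{12}
$$
Indeed, for $t<T$ and $s\in[s_{t+1},s_t]$,
$$
F(s)\le(s_t+s_{t+1})s-s_ts_{t+1}\le\frac{(s_t+s_{t+1})^2}{4s_ts_{t+1}}\,s^2\le\frac{s^2}{\gamma}.
$$

**Proof of Proposition 3.** If $\lambda$ is constant in the arm, (11) requires $\lambda\le p$, and $\lambda=p$ satisfies (4). This proves the first claim.

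Now let $\lambda$ equal $\lambda_1$ for stayers and $\lambda_2$ for switchers. By (11), $\lambda_1\le p$, so the stayers contribute $p/\lambda_1\ge1$. This suffices if $p>1/2$. Otherwise, apply (12) to $F(s)=\lambda_2(s-p)$ at $s=2p$ to obtain $\gamma\lambda_2\le4p$. The arm then contributes at least
$$
1+\frac{\gamma(1-p)}{4p}\ge\frac{\gamma}{4p}.
$$
Lemma 3 gives the lower bound.

For the upper bound, let $x=p(2-\sqrt p)$, $\lambda_1=x\sqrt p$, and $\lambda_2=2x$. Then $\lambda_1\le p$ and $\lambda_1\le\lambda_2$. The line in (4) is $\lambda_1y$ for $t=T$ and $2xy-x^2$ for $t<T$, so (4) holds. The stated bound follows from Lemma 2 by evaluating $p/\lambda_1+(1-p)/\lambda_2$. ∎

**Proof of Proposition 4.** Let $\rho$ satisfy (5). Let $F(s)$ be the integral over $[0,s]$ of the quantile function of $\lambda$ given $D=d$. Then $F$ is convex and piecewise linear with at most $K$ slopes.

The integral of $\lambda$ over any event of conditional probability $s_t$ is at least $F(s_t)$. Hence (11) implies $F(s_t)\le s_t^2$. By (12), Lemma 4 applies to $\gamma F$, so
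$$
E[1/\lambda\mid D=d]=\int_0^1\frac{ds}{F'(s)}\ge\gamma v_K(p).
$$
Lemma 3 gives the lower bound.

For the upper bound, take $L$ from Lemma 4, with right derivative $L'$. Note that $L(s)=ps$ on $[0,p]$ and $L(y)\le y^2$ for all $y\ge p$. Assign $\lambda=L'(s_{r+1})$ to duration $r$. These values are nonincreasing in $r$ and define at most $K$ intervals of duration.

By convexity, $\sum_{r>t}(s_r-s_{r+1})L'(s_{r+1})\le L(s_{t+1})$. The line in (4) is therefore at most
$$
L(s_{t+1})+L'(s_{t+1})(y-s_{t+1})\le L(y)\le y^2\qquad\text{for }y\ge s_t.
$$
For $s\in(s_{r+1},s_r)$ we have $L'(s_{r+1})\ge L'((1-\bar h)s)$. If $r<T$, this holds because $s_{r+1}\ge(1-\bar h)s_r$. If $r=T$, it holds because $L'$ is constant on $[0,p)$. Consequently,
$$
E[1/\lambda\mid D=d]\le\int_0^1\frac{ds}{L'((1-\bar h)s)}\le\frac{v_K(p)}{1-\bar h},
$$
and Lemma 2 completes the proof. ∎

**Proof of Proposition 5.** (a) Give each observation the weight $\pi_{DR}/a_{DR}=\Lambda\rho^*_{DR}$. This is at most $2\Lambda S_{dt}$ on $A_{dt}$. Fix $d$, and let
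$$
N_t(x,x')\equiv\Pr(A_{dt},X_t=x,X_{t+1}=x'),\qquad N_t(x)\equiv\sum_{x'}N_t(x,x').
$$
The weighted sample frequency $\hat N_t(x,x')$ is unbiased, with variance at most $2\Lambda S_{dt}N_t(x,x')/n$. By Cauchy–Schwarz,
$$
E\sum_{x,x'}|\hat N_t(x,x')-N_t(x,x')|\le mS_{dt}\sqrt{2\Lambda/n}.\tag{13}
$$
By (1) and the Markov property, the transition probabilities of $Q_d$ are $N_t(x,x')/N_t(x)$. Estimate them by normalizing the rows of $\hat N_t$, with an arbitrary distribution for an empty row. In total variation, the error in row $x$ is at most
$$
\sum_{x'}|\hat N_t(x,x')-N_t(x,x')|\big/N_t(x).
$$
Estimate the distribution of $X_1$ in the same way from the whole weighted sample. Its expected error is at most $\sqrt{2\Lambda m/n}$.

Couple the true and estimated chains until they first differ. This shows that their total variation distance is at most the initial error plus the sum of the row errors weighted by $Q_d(X_t=x)$. By (1) and (2), $Q_d(X_t=x)\le\kappa N_t(x)/S_{dt}$. By (13), the expected distance is thus at most $(T+1)\kappa m\sqrt{2\Lambda/n}$.

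Let $\hat\beta_n$ be the difference between the means of $Y$ in the two estimated chains. The claim follows from $Y\in[0,1]$ and $\Lambda\le2T$.

(b) Let $q=\lfloor(T-1)/K\rfloor$ and $t_i=1+iq$ for $i=0,\ldots,K$. For each $i$, choose a stratum with probability at least $1/K$ given $A_{1t_i}$. Some stratum $k$ is chosen for two indices $i<j$. With $t=t_j$,
$$
\alpha\equiv\Pr(k\mid A_{1t})\ge\frac1K,\qquad\Pr(A_{1t}\mid k)\le\frac{KS_{1t_j}}{S_{1t_i}}\le K2^{-q}.
$$
Let $X_1=\cdots=X_t=0$ and $X_{t+1}=\cdots=X_{T+1}=\zeta$, where $\zeta$ is binary. Under $P_0$, $\zeta$ has mean $1/2$ on every path. Under $P_1$, it has mean $3/4$ on the paths in $k\cap A_{1t}$ and $1/2$ on the others. Then $\beta(P_0)=0$ and $\beta(P_1)=\alpha/4$.

The only stabilized weights that can differ from 1 are $W_{1r}$ for $r>t$ under $P_1$. At $\zeta=y$ they equal $\Pr(\zeta=y\mid A_{1t})/\Pr(\zeta=y\mid A_{1r})\le2$. So both distributions belong to $\mathcal M_2$.

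A draw from any stratum can be coupled under $P_0$ and $P_1$ to differ with probability at most $K2^{-q}/4$. Coupling successive draws, the two samples differ with probability at most $nK2^{-q}/4$. This is at most $1/2$ because $q+1\ge T/K$. When the samples agree, the two absolute errors sum to at least $\alpha/4$. Hence one of the two expected errors is at least $\alpha/16\ge1/(16K)$. ∎
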